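\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern, dsfont}
\usepackage[round]{natbib}
\usepackage[french, english]{babel}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\Var}{var}
\newcommand\one{\mathds{1}}
\newcommand\Esp{\mathbb{E}}
\newcommand\Rset{\mathbb{R}}
\newcommand\dd{\,\mathrm{d}}

\begin{document}

\begin{center}
  \Large\textsc{Integration of bounded monotone functions:
  Sharp constant and second-order term of the minimax error
  of nonsequential Monte Carlo methods}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip

\selectlanguage{french}
{\bf R\'esum\'e.}
Nous \'etudions l'erreur minimax dans $L^p$ des m\'ethodes de Monte
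Carlo non s\'equentielles pour l'int\'egration d'une fonction monotone
born\'ee. Nous obtenons la constante asymptotique optimale pour tout
$p\ge1$, ainsi que la valeur exacte pour $p=1$. Nous montrons ensuite
l'existence d'un d\'eveloppement au second ordre, dont nous
identifions le second terme lorsque $p$ est grand.

{\bf Mots-cl\'es.}
Fonctions monotones, Monte Carlo, erreur minimax, \'echantillonnage
syst\'ematique, quantification

\medskip\selectlanguage{english}
{\bf Abstract.}
We study the minimax $L^p$ error of nonsequential Monte Carlo methods
that integrate a non-decreasing function $f:[0,1]\to[0,1]$ from $n$
evaluations. We show that it equals
$1/\bigl(2(p+1)^{1/p}(n+\theta_{n,p})\bigr)$ with $0<\theta_{n,p}\le1$,
which gives the sharp constant in the lower bounds of Novak and of
Basak, Bect and Vazquez. We then analyze the second-order term
$\theta_{n,p}$. It equals $1/2$ for $p=1$, lies between $0.259$ and
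$0.475$ for $p=2$, and has a limit in $n$ for every $p$. As
$p\to\infty$ it is given, uniformly in $n$, by an explicit oscillating
function of $n/p$. It follows that the optimal worst-case variance of
unbiased methods is asymptotic to $1/(12n^2)$, one third of that of
stratified sampling.

\section{Introduction}

This article is concerned with the accuracy that can be guaranteed
when $S(f)=\int_0^1f(x)\dd x$ is approximated from $n$ function values,
if $f$ is only known to lie in the class $F$ of non-decreasing maps
from $[0,1]$ to itself. Up to a change of variable and a rescaling,
this covers the expectation of any bounded monotone function of a
continuously distributed real random variable. \citet{bbv} mention an
application to food safety.

The deterministic case was settled by \citet{kiefer}, the optimal error
being $1/(2(n+1))$. For Monte Carlo methods, \citet{novak} obtained the
rate $n^{-3/2}$ in the sequential case, and the lower bound $1/(8n)$ on
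the $L^1$ error in the nonsequential case. \citet{bbv} extended the
latter to $2^{-2-1/p}/n$ for the $L^p$ error. For unbiased methods they
placed the optimal worst-case variance between $1/(32n^2)$ and
$\min\{1/(12n),1/(4n^2)\}$, and left open whether their upper bounds
are optimal.

We shall see that the nonsequential problem is equivalent to the
minimax randomized quantization of a number in $[0,1]$ with $n+1$
levels, on which some results are available. The leading constant
obtained below is the classical one of uniform quantization
\citep{graf} and subtractive dithering \citep{roberts}. \citet{bmv}
study two levels with squared loss, and also discuss dithering with
more levels. Their partly numerical bounds for two levels, $0.0459$ and
$0.04599$, are sharper than ours in the single case $n=1$, $p=2$. The
constant $1/(4n+2)$ that we find for $p=1$ was obtained by
\citet{khachay} as the worst-case cost per point of $(n+1)$-medians
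clustering in $[0,1]$. Our contributions are the reduction, which
yields the sharp constant for integration, and above all the
second-order analysis for $p>1$, for which we know of no counterpart in
quantization.

Section~\ref{sec:bound} states the main theorem, carries out the
reduction and proves the nonasymptotic lower bounds.
Section~\ref{sec:sys} gives explicit methods based on systematic
sampling. Sections~\ref{sec:n} and~\ref{sec:p} treat the second-order
term for large $n$ and for large $p$, respectively.
Section~\ref{sec:con} discusses the results and what remains open.

\section{Sharp bounds for the maximal $L^p$ error}
\label{sec:bound}

Let $n\ge1$ and $1\le p<\infty$. A nonsequential method draws nodes
$X_1,\dots,X_n\in[0,1]$ from a joint law that does not depend on $f$,
and returns a measurable function $\hat S_n(f)$ of the pairs
$(X_i,f(X_i))$. We set
\[
  e_p(\hat S_n)=\sup_{f\in F}\Esp\bigl(|S(f)-\hat S_n(f)|^p\bigr)^{1/p},
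  \qquad e^*_{n,p}=\inf_{\hat S_n}e_p(\hat S_n).
\]

\begin{remark}
  We also let $\hat S_n$ depend on the random seed used to draw the
  nodes. This changes nothing, since taking the conditional expectation
  given the nodes preserves unbiasedness and does not increase $e_p$.
\end{remark}

Theorem~2.1 of \citet{bbv} states that $e^*_{n,p}\ge2^{-2-1/p}/n$. To
formulate our improvement, define $c_p$ and $\theta_{n,p}$ by
\[
  c_p=\frac1{2(p+1)^{1/p}}\in\Bigl[\frac14,\frac12\Bigr),
  \qquad e^*_{n,p}=\frac{c_p}{n+\theta_{n,p}},
\]
and, for $\tau>0$, let
\[
  \Theta(\tau)=\min_{k\in\{1,2,\dots\}}\Theta_k(\tau),
  \qquad \Theta_k(\tau)=k-\tau+\tau\log\frac\tau k .
\]

\begin{theorem}\label{th:main}
  The following statements hold.
  \begin{itemize}
  \item[(i)] For all $n$ and $p$, $\;2^{1/(p+1)}-1\le\theta_{n,p}\le1$.
    In particular, every nonsequential method satisfies
    \[
      e_p(\hat S_n)\ge\frac1{2(p+1)^{1/p}\,(n+1)},
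    \]
    and the constant is best possible for every $p$.
  \item[(ii)] For all $n$, $\theta_{n,1}=1/2$, that is,
    $e^*_{n,1}=1/(4n+2)$. Moreover, $\theta_{n,2}\le19/40$.
  \item[(iii)] For each $p$ there is a number $\theta_p$ such that
    $\theta_{n,p}=\theta_p+O(n^{-1/\max(p,2)})$ as $n\to\infty$.
  \item[(iv)] There is an absolute constant $C$ such that, for all $n$
    and $p$,
    \[
      |\theta_{n,p}-\Theta(n/p)|\le C\,p^{-2/5}.
    \]
  \end{itemize}
\end{theorem}

The ratio of $c_p$ to the earlier constant $2^{-2-1/p}$ is
$2(2/(p+1))^{1/p}>3/2$, so (i) improves the earlier bound for all
$n\ge2$. (For $n=1$, two of the step functions with integrals $0$,
$1/2$, $1$ always receive the same estimate. This gives
$e^*_{1,p}\ge(2/3)^{1/p}/4$, which is also an improvement.) For
unbiased methods we obtain the following.

\begin{corollary}\label{cor:unb}
  The minimax $L^p$ error of unbiased nonsequential methods lies
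  between $c_p/(n+1)$ and $c_p/n$. Their minimax variance satisfies
  \[
    \frac1{12(n+19/40)^2}
    \le\inf_{\hat S_n\ \mathrm{unbiased}}\ \sup_{f\in F}\Var\hat S_n(f)
    \le\frac1{12n^2}.
  \]
\end{corollary}

The proofs rest on two lemmas. Given random levels
$Y_0\le\dots\le Y_n$ whose consecutive midpoints lie in $[0,1]$,
consider the method
\begin{equation}\label{eq:rule}
  X_j=\frac{Y_{j-1}+Y_j}2,\qquad
  \hat S_n(f)=1-Y_n+\sum_{j=1}^n(Y_j-Y_{j-1})f(X_j).
\end{equation}
For a finite measure $\nu$ on $\Rset$, let
\[
  R_\nu(t)=\int_0^\infty\bigl(1-\nu[t-r,t+r]\bigr)_+\,pr^{p-1}\dd r .
\]
This is the connection cost in the usual linear relaxation of
clustering problems, and a version of the distance to a measure of
\citet{chazal}. We say that $\nu$ \emph{covers} an interval if
$R_\nu\le c_p^p$ on it. Projecting $\nu$ onto an interval does not
increase $R_\nu$ there. If $\nu$ has mass $n+1$ and compact support,
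its quantile function is a non-decreasing $Q:[0,n+1]\to\Rset$ that maps
Lebesgue measure to $\nu$.

\begin{lemma}\label{le:red}
  The method \eqref{eq:rule} satisfies
  $e_p(\hat S_n)^p=\sup_{t\in[0,1]}\Esp\min_j|t-Y_j|^p$. Moreover,
  \begin{equation}\label{eq:cover}
    n+\theta_{n,p}=\sup\{L:\text{some measure of mass $n+1$ covers }[0,L]\}.
  \end{equation}
\end{lemma}

\begin{proof}
  Let $f\in F$ take values in $\{0,1\}$, and put $t=1-S(f)$. If exactly
  $i$ of the nodes in \eqref{eq:rule} satisfy $f(X_j)=0$, then
  $\hat S_n(f)=1-Y_i$. Also $X_j\le t$ for $j\le i$ and $X_j\ge t$ for
  $j>i$, so $Y_i$ is a level nearest to $t$. The absolute error is thus
  $\min_j|t-Y_j|$. A general $f\in F$ equals
  $\int_0^1\one_{\{f>y\}}\dd y$, and the error is affine in $f$.
  Jensen's inequality gives the first claim.

  Now take an arbitrary method and let $f_t=\one_{(t,1]}$. Once the
  seed is fixed, the data produced by $f_t$ follow one of $n+1$
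  patterns, according to how many of the smallest nodes receive the
  value $0$. Let $Y_0,\dots,Y_n$ be the corresponding values of
  $1-\hat S_n$, and let $\nu=\Esp\sum_j\delta_{Y_j}$. By the union
  bound, for $t\in[0,1]$,
  \[
    \Esp|S(f_t)-\hat S_n(f_t)|^p
    \ge\int_0^\infty P\bigl(\min_j|t-Y_j|>r\bigr)\,pr^{p-1}\dd r
    \ge R_\nu(t).
  \]

  Conversely, let $\nu$ have mass $n+1$ on $[0,1]$ and quantile
  function $Q$. We use systematic sampling \citep{madow}:
  $Y_j=Q(j+U)$, with $U$ uniform on $[0,1]$. The set $\{|Q-t|\le r\}$
  is an interval of length $\nu[t-r,t+r]$, so all the points $j+U$ miss
  it with probability $(1-\nu[t-r,t+r])_+$. Hence
  $\Esp\min_j|t-Y_j|^p=R_\nu(t)$.

  We have shown that $(e^*_{n,p})^p=\inf_\nu\sup_{[0,1]}R_\nu$, over
  measures of mass $n+1$. Dilating $\nu$ and $t$ by $L$ multiplies
  $R_\nu(t)$ by $L^p$, and \eqref{eq:cover} follows.
\end{proof}

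Write $\omega_s(Q)=\min_{t\in\Rset}\|Q-t\|_{L^p(s,s+1)}$ for the
oscillation of $Q$ on the window $[s,s+1]$. An \emph{$(n,L)$-profile}
is a non-decreasing function $Q:[0,n+1]\to[0,L]$ such that
\begin{gather}
  \|Q\|_{L^p(0,1)}\le c_p,\qquad\|L-Q\|_{L^p(n,n+1)}\le c_p,\label{eq:P1}\\
  \omega_s(Q)\le c_p\qquad(0\le s\le n).\label{eq:P2}
\end{gather}
If $Q$ is a profile, so is its reflection $\tilde Q(x)=L-Q(n+1-x)$. A
function of slope $1$ has oscillation exactly $c_p$.

\begin{lemma}\label{le:prof}
  A measure of mass $n+1$ on $[0,L]$ covers $[0,L]$ if and only if its
  quantile function $Q$ is an $(n,L)$-profile. In that case
  $\|Q-t_s\|_{L^p(s,s+1)}\le c_p$ for $t_s=(Q(s)+Q(s+1))/2$.
\end{lemma}

\begin{proof}
  With $J_r=\{|Q-t|\le r\}$ we have
  \[
    G(s,t):=\int_s^{s+1}|Q-t|^p
    =\int_0^\infty\bigl(1-|J_r\cap[s,s+1]|\bigr)pr^{p-1}\dd r\ge R_\nu(t).
  \]
  Equality holds when every $J_r$ either contains the window or is
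  contained in it. This is the case for $(s,t)=(0,0)$, $(n,L)$ and
  $(s,t_s)$, which proves necessity and the last claim.

  If $Q$ is a profile, the set
  $\{(s,t)\in[0,n]\times[0,L]:G(s,t)\le c_p^p\}$ is compact, and its
  section above each $s$ is a nonempty interval. It is therefore
  connected. It contains $(0,0)$ and $(n,L)$, so it contains a point
  $(s,t)$ for every $t\in[0,L]$. Thus $R_\nu\le c_p^p$ on $[0,L]$.
\end{proof}

Let $K(y)=(1-|y|^p)_+$, and let $\kappa(y)=\frac{p+1}pK(2y)$, an even
probability density on $[-\frac12,\frac12]$ bounded by $2$. In the
definition of $R_\nu$, restrict the integral to $r\le\rho$ and drop the
positive part. If $\nu$ covers $[0,L]$, this gives
\begin{equation}\label{eq:lin}
  \int K\Bigl(\frac{y-t}\rho\Bigr)\nu(\mathrm dy)\ge1-(c_p/\rho)^p
  \qquad(\rho>0,\ 0\le t\le L).
\end{equation}
For $\rho=1/2$ this reads
\begin{equation}\label{eq:kappa}
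  \kappa*\nu\ge1\quad\text{on }[0,L].
\end{equation}
For a profile $Q$ we also define
$\bar Q(s)=\int\kappa(u)Q(s+\frac12+u)\dd u$, $0\le s\le n$. With
$\psi=-\kappa'$, we have
\begin{equation}\label{eq:bar}
  \bar Q'(s)=\int\psi(u)\,Q(s+\tfrac12+u)\dd u,
  \qquad \bar{\tilde Q}(s)=L-\bar Q(n-s).
\end{equation}

\begin{proof}[Proof of the upper bounds on $\theta_{n,p}$ in (i) and (ii)]
  Let $\nu$ have mass $n+1$ and cover $[0,L]$. Integrating
  \eqref{eq:kappa} over $[0,L]$ gives $L\le n+1$, so
  $\theta_{n,p}\le1$.

  For $p=1$, take $\rho=L/(2n+1)$ and sum \eqref{eq:lin} over
  $t=0,\rho,\dots,(2n+1)\rho$. The hat functions sum to at most $1$, so
  $n+1\ge(2n+2)(1-1/(4\rho))$. Hence $\rho\le1/2$ and $L\le n+1/2$.

  For $p=2$, let $Q$ be an $(n,L)$-profile and put $y(x)=Q(x)-x$. Here
  $\psi(u)=12u$, and $\omega_s(Q)^2$ is the variance of $Q$ on the
  window. Expanding this variance gives
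  \[
    \frac1{12}\ge\omega_s(Q)^2=\frac1{12}+\frac{\bar Q'(s)-1}6
    +\frac12\iint_{[s,s+1]^2}(y(x)-y(x'))^2\dd x\dd x'.
  \]
  Integrate over $s\in[0,n]$, and keep only the pairs $(x,x')$ in
  $[0,1]^2$ or in $[n,n+1]^2$. We obtain
  $\bar Q(n)-\bar Q(0)\le n-D(Q)-D(\tilde Q)$, where
  \[
    D(Q)=3\iint_{[0,1]^2}\min(x,x')\,
    \bigl(Q(x)-Q(x')-(x-x')\bigr)^2\dd x\dd x'.
  \]
  By \eqref{eq:bar}, this means that
  \begin{equation}\label{eq:two}
    L-n\le\bigl[\bar Q(0)-D(Q)\bigr]
    +\bigl[\bar{\tilde Q}(0)-D(\tilde Q)\bigr].
  \end{equation}
  We apply $(\Delta-d)^2\ge\frac34d^2-d\Delta$ with
  $\Delta=Q(x)-Q(x')$ and $d=x-x'$. Since
  \[
    3\iint_{[0,1]^2}\min(x,x')\,d^2=\frac1{10},\qquad
    6\int_0^1\min(x,x')\,d\dd x'=-3x+6x^2-2x^3,
  \]
  we get $D(Q)\ge\frac3{40}-\int_0^1(-3x+6x^2-2x^3)Q(x)\dd x$. Also
  $\bar Q(0)=\int_0^16x(1-x)Q(x)\dd x$. The Cauchy--Schwarz inequality
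  and \eqref{eq:P1} now give
  \[
    \bar Q(0)-D(Q)\le\int_0^1(3x-2x^3)Q(x)\dd x-\frac3{40}
    \le\sqrt{\frac{41}{35}\cdot\frac1{12}}-\frac3{40}
    <\frac5{16}-\frac3{40}=\frac{19}{80}.
  \]
  The same holds for $\tilde Q$, so \eqref{eq:two} yields
  $\theta_{n,2}\le19/40$.
\end{proof}

\section{Systematic sampling}
\label{sec:sys}

Three choices of levels in \eqref{eq:rule} provide the remaining parts
of Theorem~\ref{th:main}\,(i), (ii) and of Corollary~\ref{cor:unb}. Let
$U$ be uniform on $[0,1]$, and let $\xi$ be uniform on $\{0,1\}$.

\begin{theorem}\label{th:sys}
  (a) The method
  \[
    \hat S_n(f)=\frac1n\Bigl(\frac12-U
    +\sum_{j=1}^nf\Bigl(\frac{j-1+U}n\Bigr)\Bigr)
  \]
  is unbiased, and $e_p(\hat S_n)=c_p/n$ for every $p$.

  (b) The method
  \[
    \hat S_n(f)=\frac1{2n+1}\Bigl(1-\xi
    +2\sum_{j=1}^nf\Bigl(\frac{2j-1+\xi}{2n+1}\Bigr)\Bigr)
  \]
  satisfies $e_1(\hat S_n)=1/(4n+2)$.

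  (c) Let $\alpha=1-2^{-p/(p+1)}$ and
  $L=n+1-2\alpha=n+2^{1/(p+1)}-1$. The method \eqref{eq:rule} with
  $Y_j=\min\{1,(j+U-\alpha)_+/L\}$ satisfies $e_p(\hat S_n)\le c_p/L$.
\end{theorem}

Method (a) combines a random shift \citep{cranley} with the control
variate of \citet{bbv}. On step functions it is subtractive dithering.
Clipped variants of dithering, in the spirit of (c), appear for two
levels in \citet{bmv}.

\begin{proof}
  We use Lemma~\ref{le:red}. Method (a) is clearly unbiased, and
  corresponds to $Y_j=(j+U-\frac12)/n$. For each $t\in[0,1]$, the
  distance to the nearest level is uniform on $[0,1/(2n)]$, and its
  $L^p$ norm is $c_p/n$.

  Method (b) corresponds to $Y_j=(2j+\xi)/(2n+1)$. If $t$ lies between
  $i/(2n+1)$ and $(i+1)/(2n+1)$, each of these two points is the
  nearest level with probability $1/2$. The mean distance is
  $1/(4n+2)$.

  For (c), the function $Q(x)=\min\{L,(x-\alpha)_+\}$ is $1$-Lipschitz,
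  so it satisfies \eqref{eq:P2}. Both norms in \eqref{eq:P1} have
  $p$-th power $(1-\alpha)^{p+1}/(p+1)=c_p^p$. Thus $Q$ is an
  $(n,L)$-profile. The claim follows from Lemma~\ref{le:prof} and the
  construction in the proof of Lemma~\ref{le:red}.
\end{proof}

\section{Large sample sizes}
\label{sec:n}

We show that a good profile is almost affine on some window. It can
then be cut there, and lengthened or shortened at little cost.

\begin{proof}[Proof of Theorem~\ref{th:main}\,(iii)]
  By (ii) we may assume $p>1$. Let $m,m'\ge n\ge10$. We prove that
  \begin{equation}\label{eq:cauchy}
    \theta_{m',p}\ge\theta_{m,p}-24\varepsilon,\qquad
    \varepsilon=A_p\,n^{-1/\max(p,2)},
  \end{equation}
  where $A_p$ depends only on $p$. The sequence is then Cauchy, with
  the stated rate. Let $Q$ be an $(m,L)$-profile with $L\ge m$. Such
  profiles exist by (i).

  \emph{Step 1: an almost affine window.} On $[-\frac12,\frac12]$ put
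  $g_s(u)=Q(s+\frac12+u)-t_s$ and $\iota(u)=u$. Then
  $\|g_s\|_p\le c_p=\|\iota\|_p$. The function
  $\psi(u)=2(p+1)\operatorname{sgn}(u)|2u|^{p-1}$ satisfies
  \[
    \int\psi=0,\qquad\int\psi\iota=1,\qquad\|\psi\|_{p/(p-1)}=1/c_p .
  \]
  By H\"older's inequality, $\bar Q'(s)=\int\psi g_s\le1$. By
  \eqref{eq:P1}, both $\bar Q(0)$ and $L-\bar Q(m)$ are at most
  $2c_p\le1$. Hence $\int_0^m(1-\bar Q')\le2$, and some $s\in[0,n/4]$
  satisfies $\bar Q'(s)\ge1-8/n$. For this $s$, H\"older's inequality
  gives $\|(g_s+\iota)/2\|_p\ge c_p(1-4/n)$.

  We use the uniform convexity of $L^p$ \citep{clarkson,hanner}: there
  is $a_p>0$ such that
  $\|(g+g')/2\|_p\le1-a_p\|g-g'\|_p^{\max(p,2)}$ whenever
  $\|g\|_p,\|g'\|_p\le1$. It follows that
  $\|g_s-\iota\|_p\le\varepsilon$ for a suitable $A_p$. In particular,
  $|\bar Q(s)-t_s|=|\int\kappa(g_s-\iota)|\le2\varepsilon$.

  We also have $Q(s+1)-Q(s)\le2$. Indeed, the measure with quantile
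  function $Q$ gives mass at most $1$ to the open interval
  $(Q(s),Q(s+1))$. Integrating \eqref{eq:kappa} over
  $[Q(s)+\frac12,Q(s+1)-\frac12]$ shows that this mass is at least
  $Q(s+1)-Q(s)-1$.

  \emph{Step 2: affine continuation.} Let $\ell(x)=t_s+x-s-\frac12$,
  and define a non-decreasing function on $[0,\infty)$ by
  \[
    Q_1(x)=\min\{Q(x),\,t_s+\tfrac12\}\quad(x\le s+1),\qquad
    Q_1(x)=\ell(x)\quad(x>s+1).
  \]
  Composition with a $1$-Lipschitz map does not increase oscillations.
  So $Q_1$ has oscillation at most $c_p$ on windows contained in
  $[0,s+1]$ or in $[s+1,\infty)$. The other windows lie in $[s,s+2]$.
  Since $\|Q_1-\ell\|_{L^p(s,s+2)}\le\varepsilon$, the oscillation on
  them is at most $c_p+\varepsilon$.

  On $[s,s+2]$, the values of $Q_1$ lie in $I=[Q(s),t_s+\frac32]$, an
  interval of length at most $5/2$. Let $\phi$ be continuous with
  $\phi(0)=0$, with slope $c_p/(c_p+\varepsilon)$ on $I$ and slope $1$
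  elsewhere. Then $Q_2=\phi\circ Q_1$ has oscillation at most $c_p$ on
  every window, and $0\le Q_2\le Q$ on $[0,1]$. For $x\ge s+2$,
  \[
    Q_2(x)=x-\tfrac12+\gamma,\qquad
    \gamma\ge t_s-s-\frac{5\varepsilon}{2c_p}\ge\bar Q(s)-s-12\varepsilon .
  \]

  \emph{Step 3: gluing.} Applying Steps 1 and 2 to $\tilde Q$ gives
  $\tilde s$, $\tilde Q_2$ and $\tilde\gamma$. By \eqref{eq:bar} and
  $\bar Q'\le1$,
  \[
    \gamma+\tilde\gamma\ge\bar Q(s)-s+L-\bar Q(m-\tilde s)-\tilde s
    -24\varepsilon\ge L-m-24\varepsilon .
  \]
  Put $L'=m'+\gamma+\tilde\gamma$. Since $n/4+2\le(m'-1)/2$, the
  functions $Q_2(x)$ and $L'-\tilde Q_2(m'+1-x)$ coincide for
  $|x-(m'+1)/2|\le1$. Using the first on the left half of $[0,m'+1]$
  and the second on the right half, we obtain an $(m',L')$-profile.
  Taking the supremum over $L$ proves \eqref{eq:cauchy}.
\end{proof}

\section{Large exponents}
\label{sec:p}

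Throughout this section $\tau=n/p$, $\delta=p^{-2/5}$, and all implied
constants are absolute. The quantity $\Theta_k(\tau)$ is convex in $k$
and minimal, equal to $0$, at $k=\tau$. So the minimum defining
$\Theta(\tau)$ is attained at $\lfloor\tau\rfloor$ or
$\lceil\tau\rceil$. From $\log x\le x-1$ we get
$\Theta_k(\tau)\le(k-\tau)^2/k$, and hence
$0\le\Theta(\tau)\le1/\lceil\tau\rceil$. In view of (i), it suffices to
prove (iv) for $p$ larger than an absolute constant.

Let $B$ have density $pr^{p-1}$ on $[0,1]$, and put
$h=\int K=2\Esp B=2p/(p+1)$. Note that $\Esp(1-B)^j=O(p^{-j})$ for
$j=2,3$. The lower bound on the error comes from averaging
\eqref{eq:lin} over a smoothed arithmetic progression of jump
locations.

\begin{lemma}\label{le:comb}
  Let $\nu$ cover $[0,L]$, let $0<x\le L$, and let $M\ge1$ be an
  integer. With $\rho=x/((M-1)h+\delta)$,
  \[
    \bigl(1+O(p^{-9/5})\bigr)\,\nu(-\infty,x+\rho]
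    \ge M\bigl(1-(c_p/\rho)^p\bigr).
  \]
\end{lemma}

\begin{proof}
  Let $Z$ have a fixed $C^\infty$ density supported in $[0,1]$. Apply
  \eqref{eq:lin} at $t=\rho(jh+\delta Z)\in[0,x]$, sum over
  $0\le j<M$, and take expectations. The resulting integrand vanishes
  for $y>x+\rho$, and is at most $\Pi(y/\rho)$, where
  \[
    \Pi(z)=\sum_{j\in\mathbb Z}\Esp K(z-jh-\delta Z).
  \]
  This function is continuous and $h$-periodic, with mean $1$. Since
  $K(y)=P(B>|y|)$, the Fourier transform of $K$ is
  $\hat K(\omega)=2\Esp\sin(\omega B)/\omega$. At $\omega=2\pi l/h$,
  with $l$ a nonzero integer, we have $\omega\Esp B=\pi l$. Therefore
  \[
    |\Esp\sin(\omega B)|=|\Esp\sin(\omega(B-\Esp B))|
    \le\tfrac16|\omega|^3\,\Esp|B-\Esp B|^3=O(|l|^3p^{-3}).
  \]
  The $l$-th Fourier coefficient of $\Pi$ is thus
  $O\bigl(l^2p^{-3}(1+\delta|l|)^{-4}\bigr)$. Summing over $l$ gives
  $\Pi\le1+O((p\delta)^{-3})=1+O(p^{-9/5})$.
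\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}\,(iv): upper bound on $\theta_{n,p}$]
  Let $\nu$ have mass $n+1$ and cover $[0,L]$, with $L\ge n$.

  \emph{Case 1: $\tau\le4/\delta$.} Let $k$ attain the minimum in
  $\Theta(\tau)$, so that $|k-\tau|\le1$ and $\tau/k\le2$. Apply
  Lemma~\ref{le:comb} with $x=L$ and $M=n+1+k$. Since
  $np^{-9/5}=O(\delta)$, we get $(c_p/\rho)^p\ge(k-O(\delta))/M$, that
  is,
  \[
    L\le\Bigl(\frac{(n+k)p}{p+1}+\frac\delta2\Bigr)e^{\zeta/p},
    \qquad \zeta=\log\frac{n+1+k}{(p+1)(k-O(\delta))}.
  \]
  Now $(n+k)/(p+1)=\tau+O(1/p)$. Hence the first factor is
  $n+k-\tau+O(\delta)$, and
  $\zeta=\log(\tau/k)+O(1/n+\delta/k)=O(\log p)$. Expanding the
  exponential gives
  \[
    L\le n+k-\tau+\tau\zeta+O\Bigl(\delta+\frac{(1+\tau)\log^2p}p\Bigr)
    =n+\Theta(\tau)+O(\delta).
  \]

  \emph{Case 2: $\tau>4/\delta$.} Put $x_0=p/\delta<L/4$ and
  $H(y)=\nu(-\infty,y]$. For $|x-x_0|\le1$, apply Lemma~\ref{le:comb}
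  with $M=1+\lceil2x/h\rceil$. Then $v=1/(2\rho)$ satisfies
  $0\le v-1=O(1/x_0)$, and
  \[
    \frac{Mh}2=xv+1+O(\delta),\qquad
    1-(c_p/\rho)^p=1-\frac{v^p}{p+1}
    =\frac h2\bigl(2-v+O(p/x_0^2)\bigr).
  \]
  Since $v(2-v)=1-(v-1)^2$, we find
  $M(1-(c_p/\rho)^p)=x+1+O(\delta)$. As $x_0p^{-9/5}=\delta$ and
  $\rho\le1/2$, the lemma gives $H(x+\frac12)\ge x+1-O(\delta)$.
  Consequently $\bar H=\kappa*H$ satisfies
  \[
    \bar H(x_0)\ge x_0+\tfrac12-O(\delta).
  \]
  By reflection, $n+1-\bar H(L-x_0)\ge x_0+\frac12-O(\delta)$. By
  \eqref{eq:kappa}, $\bar H(L-x_0)-\bar H(x_0)\ge L-2x_0$. Adding these
  three inequalities gives $L\le n+O(\delta)$, which suffices because
  $\Theta\ge0$.
\end{proof}

The matching methods use systematic sampling from periodic densities.
We shall need the identity
\begin{equation}\label{eq:id}
  \int_0^\infty(d-2r)_+\,pr^{p-1}\dd r=d^{p+1}c_p^p\qquad(d>0).
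\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:main}\,(iv): lower bound on $\theta_{n,p}$]
  If $\tau$ is an integer or $\tau\ge1/\delta$, then
  $\Theta(\tau)\le\delta$, and (i) suffices. Two cases remain.

  \emph{Case 1: $\tau<1$.} Put $d=\tau^{1/p}$. Let $\nu$ have density
  $1/(\tau d)$ on each interval $[jd,jd+\tau d]$, $0\le j\le n$, and
  vanish elsewhere. For $t\in[\tau d-d/2,\,nd+d/2]$ we have
  $\nu[t-d/2,t+d/2]=1$. Hence $1-\nu[t-r,t+r]\le(d-2r)_+/(\tau d)$ for
  all $r$, and $R_\nu(t)\le c_p^p$ by \eqref{eq:id}. Since
  $\tau\ge1/p$, the covered interval has length
  \[
    (n+1-\tau)\tau^{1/p}\ge(n+1-\tau)\Bigl(1+\frac{\log\tau}p\Bigr)
    \ge n+\Theta_1(\tau)-\frac{\log p}p .
  \]

  \emph{Case 2: $k<\tau<k+1$ for an integer $k\ge1$, and
  $\tau<1/\delta$.} Put $\vartheta=\Theta(\tau)\in(0,1]$. By the
  intermediate value theorem, there are $a\in[k/\tau,1)$ and
  $b\in(1,(k+1)/\tau]$ such that
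  \[
    k-\tau\log a-\frac ka=\vartheta=k+1-\tau\log b-\frac{k+1}b .
  \]
  Indeed, the two expressions vanish at $1$, and equal $\Theta_k(\tau)$
  and $\Theta_{k+1}(\tau)$ at the other endpoints. Note that
  $\frac12\le a<b\le2$ and $b-a\le1/\tau$. Define $\lambda\in(0,1)$ by
  $a\lambda+b(1-\lambda)=1$, and set
  \[
    \sigma=\frac{k+a\lambda}\tau\in[0,2],\qquad
    \eta=\frac{k+\lambda-\vartheta}\tau\in[0,2].
  \]
  Substitution shows that $\log\gamma+\sigma/\gamma=\eta$ for
  $\gamma=a$ and for $\gamma=b$. The left-hand side is convex in
  $1/\gamma$, so
  \begin{equation}\label{eq:ab}
    \gamma e^{\sigma/\gamma}\le e^\eta\qquad(a\le\gamma\le b).
  \end{equation}

  Let $g_0$ be $1$-periodic, equal to $a$ on $[0,\lambda)$ and to $b$
  on $[\lambda,1)$, and let
  $g(x)=\delta^{-1}\int_0^\delta g_0(x+u)\dd u$. Then $g$ has mean $1$,
  takes values in $[a,b]$, and is $1/(\tau\delta)$-Lipschitz. Put
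  $\beta=1-\sigma/p$. Let $\nu$ have density $\beta g$ on
  $[0,\Lambda]$, with $\Lambda$ chosen to make the mass $n+1$. Since
  $\tau/p\le\delta$, both $(n+1)/\beta$ and
  $\int_0^{n+1+k+\lambda}g$ equal $n+1+k+a\lambda+O(\delta)$. As
  $g\ge1/2$, it follows that
  \[
    \Lambda=n+1+k+\lambda+O(\delta).
  \]

  Put $r_0=\frac12+4/p$. Fix $t\in[r_0,\Lambda-r_0]$, and let
  $\gamma=g(t+\frac12)$. For $r\le r_0$, periodicity gives, with an
  oriented integral,
  \[
    \nu[t-r,t+r]
    =\beta\Bigl(1+\int_{1/2-r}^{r-1/2}g(t+\tfrac12+u)\dd u\Bigr).
  \]
  At $r=r_0$ this is at least $(1-2/p)(1+4/p)\ge1$. For $r\le r_0$, the
  Lipschitz bound gives
  \[
    1-\nu[t-r,t+r]\le\beta\gamma(d-2r)+\frac{(2r-1)^2}{\tau\delta},
    \qquad d=1+\frac\sigma{p\beta\gamma}.
  \]
  Now $d^{p+1}\le e^{\sigma/\gamma}(1+O(1/p))$ and
  \[
    \int_0^{r_0}(2r-1)^2pr^{p-1}\dd r=r_0^p\,\Esp(2r_0B-1)^2
    =O(2^{-p}p^{-2})=O(c_p^p/p).
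  \]
  Using \eqref{eq:id}, \eqref{eq:ab} and $\tau\delta<1$, we obtain
  $R_\nu(t)\le c_p^pe^{\eta'}$, where $\eta'=\eta+O(1/(p\tau\delta))$
  does not depend on $t$. After dilation by $e^{-\eta'/p}$, the measure
  covers an interval of length
  \[
    (\Lambda-2r_0)e^{-\eta'/p}
    \ge n+k+\lambda-\tau\eta-O\Bigl(\delta+\frac\tau p+\frac1{p\delta}\Bigr)
    =n+\vartheta-O(\delta).
  \]
  In both cases the claim follows from \eqref{eq:cover}.
\end{proof}

\section{Discussion}
\label{sec:con}

For unbiased methods, the ratio between the upper and lower bounds on
the variance, which was $8$ for $n\ge3$ in \citet{bbv}, is now at most
$(1+0.475/n)^2$. This answers their optimality question in the negative
for every $n\ge2$, since method~(a) of Theorem~\ref{th:sys} has a
smaller worst-case variance than both of their methods. It also
outperforms Kiefer's deterministic rule in mean square for $n\ge2$, by
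a factor that tends to $3$.

When bias is allowed, the optimal gain over method~(a) is worth
$\theta_{n,p}$ additional evaluations. For large $p$ this gain is not
monotone in $n$: the function $\Theta$ tends to $1$ at the origin, in
agreement with Kiefer's bound, vanishes at the positive integers, and
is positive in between. On the scale of $p$-th moments the effect is of
first order. If $n,p\to\infty$ with $n/p\to\tau\in(0,\infty)$, then
$(e^*_{n,p})^p\sim e^{-\Theta(\tau)/\tau}(c_p/n)^p$. Letting
$n\to\infty$ in Theorem~\ref{th:main}\,(iv) also gives
$2^{1/(p+1)}-1\le\theta_p\le Cp^{-2/5}$.

We have not obtained a closed form for $\theta_{n,p}$ or $\theta_p$ at
a fixed $p>1$, although Lemma~\ref{le:prof} characterizes
$\theta_{n,p}$ by a convex program. Further directions include the
value of $\theta_2$, the optimal remainders in (iii) and (iv), and the
sharp constant for sequential methods.

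\end{document}
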